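\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\allowdisplaybreaks

\begin{document}
\title{An Elementary Proof of Stable Random Sampling of Graph Signals from Local Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stability is the basic requirement on a sampling scheme for graph signals. Shen, Xian and Cheng derived the stability of random local measurements of $k$-bandlimited signals from the matrix Chernoff inequality. In this letter, we prove their theorem, with the same constants, from the spectral theorem, H\"older's inequality for finite sums and one-variable calculus. The only noncommutative step is a differential inequality $h'\leqslant h$, which takes a few lines. No matrix concentration inequality is quoted, and neither Lieb's concavity theorem nor the Golden--Thompson inequality is used. An example shows that the coherence in the theorem has to be taken over all vertices, and not only over the sampled ones.
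\end{abstract}

\section{Introduction}
Data collected on sensor, social and biological networks are naturally modeled as signals on the vertices of a graph. Graph signal processing studies such data through the eigenvectors of the graph Laplacian, which take the place of the classical Fourier modes \cite{shuman}.

A central question is which measurements determine a bandlimited graph signal stably. Uniqueness sets of vertices were introduced in \cite{pesenson}, and their selection was studied in \cite{chen}. The authors in \cite{puy} drew the vertices at random, and proved that $O(k\log k)$ draws from a suitable distribution stably embed the $k$-bandlimited signals. Measurements that combine the values over a neighborhood were considered in \cite{wang,valsesia}. Later, Shen, Xian and Cheng \cite[Theorem II.1]{sxc} extended the theorem of \cite{puy} to local measurements generated by a polynomial of the Laplacian.

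The proof in \cite{sxc} leaves its difficulty to the matrix Chernoff inequality, which is deduced in \cite[Theorem 1.1]{tropp} from Lieb's concavity theorem \cite{lieb}. For identically distributed samples, one may use instead the earlier argument of Ahlswede and Winter \cite{aw}, see also \cite{oliveira}. It follows the trace of a matrix exponential as the samples are added one at a time, and it rests on the Golden--Thompson inequality. The authors in \cite{mackey} avoided both tools by developing Stein's method of exchangeable pairs for matrices.

In this letter, we keep the scheme of \cite{aw}, and observe that the effect of one measurement, a matrix of rank one, can be bounded by direct differentiation. In Section \ref{sec2}, we recall the sampling scheme and state the result, see Theorem \ref{main}. In Section \ref{sec3}, we present the only auxiliary estimate, see Lemma \ref{key}, and compare the argument with the earlier ones. In Section \ref{sec4}, we discuss the coherence on the sampled nodes, and Section \ref{sec5} contains the conclusion. Parts A and B of the Supplementary Material give the complete proof of the theorem.

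\section{Random Sampling with Locally Weighted Measurements}\label{sec2}
In this section, we fix the notation, describe the scheme of \cite{sxc}, and state its stability theorem.

\subsection{Preliminaries}
Let $\mathcal G$ be a weighted undirected graph on $\mathcal V=\{1,\dots,n\}$. Its Laplacian ${\bf L}$ has eigenvalues $\lambda_1\leqslant\dots\leqslant\lambda_n$ and orthonormal eigenvectors ${\bf u}_1,\dots,{\bf u}_n$. Fix $k$ with $\lambda_k\neq\lambda_{k+1}$ and put ${\bf U}_k=({\bf u}_1,\dots,{\bf u}_k)$. The signals in ${\rm span}({\bf U}_k)$ are called \textit{$k$-bandlimited}. We write ${\bf a}_i^T$ for the $i$-th row of ${\bf U}_k$, so that
\begin{equation}\label{iso}
\sum_{i=1}^n{\bf a}_i{\bf a}_i^T={\bf U}_k^T{\bf U}_k={\bf I}.
\end{equation}
All matrices are real, $\tr$ is the trace, and $\log$ is the natural logarithm.

\subsection{Random Sampling Scheme}
Let $g$ be a polynomial with no zero on the spectrum of ${\bf L}$, and let $\bphi_1^T,\dots,\bphi_n^T$ be the rows of ${\bf\Phi}=g({\bf L})$. The \textit{local measurement} of ${\bf x}$ at the vertex $i$ is $\bphi_i^T{\bf x}$. Set
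\[
c_1=\min_{1\leqslant i\leqslant k}g(\lambda_i)^2,\qquad
c_2=\max_{1\leqslant i\leqslant k}g(\lambda_i)^2 .
\]
Given a probability distribution ${\bf p}$ on $\mathcal V$ with all $p_i>0$, draw the nodes $\Omega=(\omega_1,\dots,\omega_m)$ independently from ${\bf p}$, and put
\[
{\bf\Psi}=(\bphi_{\omega_1},\dots,\bphi_{\omega_m})^T,\quad
{\bf P}_\Omega={\rm diag}(p_{\omega_1},\dots,p_{\omega_m}).
\]
The number of measurements is governed by the \textit{graph weighted coherence}
\begin{equation}\label{zeta}
\zeta=\max_{i\in\mathcal V}\frac{\|{\bf U}_k^T\bphi_i\|_2^2}{p_i}.
\end{equation}

\begin{theorem}[Shen, Xian and Cheng \cite{sxc}]\label{main}
Let $\varepsilon,\delta\in(0,1)$, and suppose that
\begin{equation}\label{m}
m\geqslant\frac{3\zeta}{c_1\delta^2}\log\frac{2k}{\varepsilon}.
\end{equation}
Then, with probability at least $1-\varepsilon$, all ${\bf x}\in{\rm span}({\bf U}_k)$ simultaneously satisfy
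\begin{equation}\label{frame}
(1-\delta)c_1\|{\bf x}\|_2^2\leqslant\frac1m\|{\bf P}_\Omega^{-\frac12}{\bf\Psi}{\bf x}\|_2^2\leqslant(1+\delta)c_2\|{\bf x}\|_2^2 .
\end{equation}
\end{theorem}

\begin{remark}\label{reading}
In \cite[Theorem II.1]{sxc}, condition \eqref{m} is written with $\zeta_\Omega$, the maximum in \eqref{zeta} over the sampled nodes. This is a random variable, whereas $m$ is fixed before the draw. Since every $p_i$ is positive, requiring that condition for every possible $\Omega$ is exactly \eqref{m}, and this is the form adopted in \cite[Remark II.2]{sxc}. Requiring it only for the observed $\Omega$ gives a false statement, see Section \ref{sec4}.
\end{remark}

\begin{remark}
The proof gives slightly more. In \eqref{m}, the ratio $\zeta/c_1$ may be replaced by
\begin{equation}\label{nu}
\nu=\max_{i\in\mathcal V}\frac{\|{\bf a}_i\|_2^2}{p_i},
\end{equation}
which is never larger. The reason is that the local measurements of ${\bf x}$ are vertex samples of the bandlimited signal ${\bf\Phi}{\bf x}$. Thus Theorem \ref{main} is equivalent to its special case $g=1$, which is \cite[Theorem 2.2]{puy} and is reproved here as well. For the distribution $p_i=\|{\bf a}_i\|_2^2/k$ of \cite{puy} we have $\nu=k$, so $m\geqslant3k\delta^{-2}\log(2k/\varepsilon)$ suffices for every $g$.
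\end{remark}

\section{Rank-One Updates of the Trace Exponential}\label{sec3}
In this section, we first state the estimate for a single measurement, and then explain what it replaces.

\subsection{Estimate for One Measurement}
The scalar Chernoff bound comes from the inequality $e^{a+\theta x}\leqslant e^a+(e^\theta-1)xe^a$ for $0\leqslant x\leqslant1$. We need the following matrix version.

\begin{lemma}\label{key}
For every symmetric matrix ${\bf A}$, every vector ${\bf v}$ with $\|{\bf v}\|_2\leqslant1$ and every $\theta\in\mathbb R$,
\begin{equation}\label{step}
\tr e^{{\bf A}+\theta{\bf v}{\bf v}^T}\leqslant\tr e^{\bf A}+(e^\theta-1)\,{\bf v}^Te^{\bf A}{\bf v}.
\end{equation}
\end{lemma}

The derivative $h$ of the left side with respect to $\theta$ is a quadratic form in ${\bf v}$. Since the update has rank one, $h'$ is an average of products of two scalars, which are at most $h^s$ and $h^{1-s}$ for some $s\in(0,1)$. Hence $h'\leqslant h$, and \eqref{step} follows by integration. The right side of \eqref{step} is affine in ${\bf v}{\bf v}^T$, so its mean over a random node is given by \eqref{iso}. From there on, the proof of Theorem \ref{main} is that of the scalar Chernoff bound.

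\begin{remark}
The statement of Lemma \ref{key} is not new. For a unit vector it is the rank-one case of the Golden--Thompson inequality, and its role is the one that inequality has in \cite{aw}. Also, $h'\leqslant h$ can be deduced from the classical bound
\[
\frac{d^2}{dt^2}\tr e^{{\bf A}+t{\bf H}}\leqslant\tr\big({\bf H}^2e^{{\bf A}+t{\bf H}}\big)
\]
for symmetric ${\bf A}$ and ${\bf H}$, see \cite{dls,nesterov}. Neither result is used below. Our contribution is to note that a rank-one update gives a closed differential inequality, which has an immediate proof and is all that the sampling theorem requires. We are not aware of an earlier proof along these lines.
\end{remark}

\subsection{Comparison with Earlier Proofs}
The three approaches mentioned in the Introduction end, as ours does, with Markov's inequality for a trace exponential. They differ in the work needed to bound its mean.

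\begin{enumerate}
\item The route through \cite{tropp} needs Lieb's concavity theorem, the operator monotonicity of the logarithm and the monotonicity of the trace exponential.
\item The route through \cite{aw} needs the Golden--Thompson inequality. Its standard proofs bound the traces of long matrix products by an extremal argument or by majorization, iterate the bound over powers of two, and pass to the limit with the Lie product formula, see \cite[Section 2]{forrester}.
\item After the reduction to $g=1$, the theorem also follows from \cite[Theorem 4.1]{mackey}, with parameters $c=1/2$ and $v=m/\nu$. This route is elementary, but has more stages. It constructs an exchangeable pair, proves a symmetrization identity, and derives a mean value trace inequality from the generalized Klein inequality. It then bounds a conditional variance and solves a differential inequality for the moment generating function.
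\end{enumerate}

Here each of these chains is replaced by the computation in Part A of the Supplementary Material. It diagonalizes a single matrix, compares only scalars, and involves no additional randomness. Both sides of \eqref{frame} come from the one choice $\theta=\pm2\delta/3$.

\section{Coherence on the Sampled Nodes}\label{sec4}
In this section, we justify Remark \ref{reading} by examining the event
\begin{equation}\label{mrandom}
m\geqslant\frac{3\zeta_\Omega}{c_1\delta^2}\log\frac{2k}{\varepsilon},\qquad
\zeta_\Omega=\max_{1\leqslant j\leqslant m}\frac{\|{\bf U}_k^T\bphi_{\omega_j}\|_2^2}{p_{\omega_j}}.
\end{equation}
Nothing here is needed for the proof of Theorem \ref{main}.

\subsection{Sampling on a Graph with Two Vertices}
Let $\mathcal G$ be a single edge, $k=1$ and $g=1$. Then ${\bf u}_1=(1,1)^T/\sqrt2$ and $c_1=c_2=1$. Take
\[
{\bf p}=(0.999,\,0.001),\quad\delta=\tfrac14,\quad\varepsilon=\tfrac12,\quad m=40 .
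\]
With probability $0.999^{40}\geqslant0.96$, only the first vertex is drawn. In that case $\zeta_\Omega=1/1.998$, and \eqref{mrandom} holds because $48\zeta_\Omega\log4<34$. However, every nonzero ${\bf x}\in{\rm span}({\bf u}_1)$ then satisfies
\[
\frac1m\|{\bf P}_\Omega^{-\frac12}{\bf\Psi}{\bf x}\|_2^2=\frac{\|{\bf x}\|_2^2}{1.998}<(1-\delta)\|{\bf x}\|_2^2 .
\]
So \eqref{mrandom} holds and \eqref{frame} fails with probability at least $0.96>\varepsilon$. Conditioning on \eqref{mrandom} can only increase this probability.

\subsection{Stability under the Sampled Condition}
The example fails because a rarely drawn vertex carries half of the energy. The next statement shows that this is the only obstruction. For an arbitrary $m\geqslant1$, put
\[
\tau=\frac{m\delta^2}{3\log(2k/\varepsilon)},\quad
\mathcal H=\big\{i:\|{\bf U}_k^T\bphi_i\|_2^2>c_1\tau p_i\big\},
\]
and let $\beta\in[0,1]$ be the largest eigenvalue of $\sum_{i\in\mathcal H}{\bf a}_i{\bf a}_i^T$.

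\begin{proposition}\label{sampled}
Let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\varepsilon$, either \eqref{mrandom} fails, or \eqref{frame} holds for all ${\bf x}\in{\rm span}({\bf U}_k)$ with $1-\delta$ replaced by $1-\delta-\beta$.
\end{proposition}

Under \eqref{m}, the set $\mathcal H$ is empty and $\beta=0$, and we are back to Theorem \ref{main}.

\section{Conclusion}\label{sec5}
In this letter, we gave a self-contained proof of the stability theorem of \cite{sxc} with its original constants. The matrix concentration theory behind it was replaced by one scalar differential inequality. We also showed that the coherence on the sampled nodes suffices for the upper bound, while the lower bound then needs a correction for the energy on rarely drawn vertices.

\appendix[Supplementary Material]
\subsection{Proof of Lemma \ref{key}}
\begin{proof}
We may assume ${\bf v}\neq{\bf0}$. For $t\in\mathbb R$, put
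\[
{\bf B}={\bf A}+t{\bf v}{\bf v}^T,\qquad h(t)={\bf v}^Te^{\bf B}{\bf v}>0 .
\]
For any matrix ${\bf C}$, integrating the $s$-derivative of $e^{s{\bf C}}e^{(1-s){\bf B}}$ gives $e^{\bf C}-e^{\bf B}=\int_0^1e^{s{\bf C}}({\bf C}-{\bf B})e^{(1-s){\bf B}}ds$. Take ${\bf C}={\bf B}+\eta{\bf v}{\bf v}^T$, divide by $\eta$ and let $\eta\to0$. This yields Duhamel's formula
\begin{equation}\label{duhamel}
\frac{d}{dt}e^{\bf B}=\int_0^1e^{s{\bf B}}{\bf v}{\bf v}^Te^{(1-s){\bf B}}\,ds,
\end{equation}
whose trace reads $\frac{d}{dt}\tr e^{\bf B}=h(t)$.

Let $b_j$ be the eigenvalues of ${\bf B}$, and let $w_j$ be the squared coordinates of ${\bf v}$ in a corresponding orthonormal eigenbasis. Since $\sum_jw_j\leqslant1$, H\"older's inequality gives, for $0<s<1$,
\[
0<{\bf v}^Te^{s{\bf B}}{\bf v}=\sum_jw_je^{sb_j}\leqslant\Big(\sum_jw_je^{b_j}\Big)^{s}=h(t)^s .
\]
Therefore, by \eqref{duhamel},
\[
h'(t)=\int_0^1\big({\bf v}^Te^{s{\bf B}}{\bf v}\big)\big({\bf v}^Te^{(1-s){\bf B}}{\bf v}\big)\,ds\leqslant h(t),
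\]
so $e^{-t}h(t)$ is nonincreasing. The function $\tr e^{\bf B}-(e^t-1)h(0)$ has derivative $h(t)-e^th(0)$, which is thus nonnegative for $t\leqslant0$ and nonpositive for $t\geqslant0$. Its value at $t=\theta$ is then at most its value at $t=0$, which is \eqref{step}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
Let ${\bf G}={\rm diag}(g(\lambda_1),\dots,g(\lambda_k))$. From ${\bf\Phi}{\bf U}_k={\bf U}_k{\bf G}$ we get ${\bf U}_k^T\bphi_i={\bf G}{\bf a}_i$, and hence
\begin{equation}\label{compare}
c_1\|{\bf a}_i\|_2^2\leqslant\|{\bf U}_k^T\bphi_i\|_2^2 .
\end{equation}
So the number $\nu$ in \eqref{nu} is at most $\zeta/c_1$, and \eqref{m} implies
\begin{equation}\label{mu}
\mu:=\frac m\nu\geqslant\frac3{\delta^2}\log\frac{2k}\varepsilon .
\end{equation}
Define
\[
{\bf v}_i=\frac{{\bf a}_i}{\sqrt{\nu p_i}},\qquad
{\bf S}_j=\sum_{l=1}^j{\bf v}_{\omega_l}{\bf v}_{\omega_l}^T,\qquad{\bf S}_0={\bf0}.
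\]
Then $\|{\bf v}_i\|_2\leqslant1$, and $\sum_ip_i{\bf v}_i{\bf v}_i^T={\bf I}/\nu$ by \eqref{iso}. For ${\bf x}={\bf U}_k\hat{\bf x}$ and ${\bf z}={\bf G}\hat{\bf x}$ we have $\bphi_i^T{\bf x}={\bf a}_i^T{\bf z}$, so
\begin{equation}\label{energy}
\frac1m\|{\bf P}_\Omega^{-\frac12}{\bf\Psi}{\bf x}\|_2^2=\frac{{\bf z}^T{\bf S}_m{\bf z}}{\mu}.
\end{equation}
As $c_1\|{\bf x}\|_2^2\leqslant\|{\bf z}\|_2^2\leqslant c_2\|{\bf x}\|_2^2$, inequality \eqref{frame} holds for all such ${\bf x}$ whenever the eigenvalues of ${\bf S}_m$ lie in $[(1-\delta)\mu,(1+\delta)\mu]$.

Apply Lemma \ref{key} with ${\bf A}=\theta{\bf S}_{j-1}$ and ${\bf v}={\bf v}_{\omega_j}$. The node $\omega_j$ is independent of ${\bf A}$, and $\sum_ip_i{\bf v}_i^Te^{\bf A}{\bf v}_i=\nu^{-1}\tr e^{\bf A}$. Thus
\begin{equation}\label{recursion}
\E\tr e^{\theta{\bf S}_j}\leqslant\Big(1+\frac{e^\theta-1}\nu\Big)\E\tr e^{\theta{\bf S}_{j-1}} .
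\end{equation}
Use $1+u\leqslant e^u$ and iterate, starting from $\tr e^{\bf0}=k$. For $|\theta|\leqslant1$, the exponential series gives $e^\theta-1-\theta\leqslant(e-2)\theta^2\leqslant\frac34\theta^2$, and we obtain
\begin{equation}\label{mgf}
\E\tr e^{\theta({\bf S}_m-\mu{\bf I})}\leqslant ke^{\mu(e^\theta-1-\theta)}\leqslant ke^{3\mu\theta^2/4}.
\end{equation}

If ${\bf S}_m$ has an eigenvalue above $(1+\delta)\mu$, then the trace in \eqref{mgf} exceeds $e^{2\mu\delta^2/3}$ for $\theta=2\delta/3$. If it has an eigenvalue below $(1-\delta)\mu$, the same is true for $\theta=-2\delta/3$. By Markov's inequality and \eqref{mu}, each of these two events has probability at most
\[
ke^{\mu\delta^2/3}e^{-2\mu\delta^2/3}=ke^{-\mu\delta^2/3}\leqslant\frac\varepsilon2 .
\]
Hence, with probability at least $1-\varepsilon$, neither occurs.
\end{proof}

\subsection{Proof of Proposition \ref{sampled}}
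\begin{proof}
Repeat Part B with $\tau$ in place of $\nu$, and with ${\bf v}_i={\bf0}$ for $i\in\mathcal H$. Then \eqref{mu} is an equality, and $\|{\bf v}_i\|_2\leqslant1$ for all $i$ by \eqref{compare}. The matrix
\[
\tau\sum_{i=1}^np_i{\bf v}_i{\bf v}_i^T={\bf I}-\sum_{i\in\mathcal H}{\bf a}_i{\bf a}_i^T
\]
has its eigenvalues in $[1-\beta,1]$. Computing in an eigenbasis of a symmetric matrix ${\bf A}$, we get
\[
(1-\beta)\tr e^{\bf A}\leqslant\tau\sum_{i=1}^np_i{\bf v}_i^Te^{\bf A}{\bf v}_i\leqslant\tr e^{\bf A}.
\]
So \eqref{recursion} holds with the factor $1+\kappa(e^\theta-1)/\tau$, where $\kappa=1$ for $\theta\geqslant0$ and $\kappa=1-\beta$ for $\theta<0$. As in \eqref{mgf}, for $|\theta|\leqslant1$,
\[
\E\tr e^{\theta({\bf S}_m-\kappa\mu{\bf I})}\leqslant ke^{\kappa\mu(e^\theta-1-\theta)}\leqslant ke^{3\mu\theta^2/4}.
\]
Markov's inequality with $\theta=\pm2\delta/3$ now places all eigenvalues of ${\bf S}_m$ in $[(1-\beta-\delta)\mu,(1+\delta)\mu]$ with probability at least $1-\varepsilon$. On the event \eqref{mrandom}, no node of $\mathcal H$ is drawn, so \eqref{energy} remains valid. This gives both bounds, the lower one being trivial if $1-\delta-\beta<0$.
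\end{proof}

\begin{thebibliography}{99}
\bibitem{shuman} D. I. Shuman, S. K. Narang, P. Frossard, A. Ortega, and P. Vandergheynst, ``The emerging field of signal processing on graphs,'' \emph{IEEE Signal Process. Mag.}, vol. 30, no. 3, pp. 83--98, 2013.
\bibitem{pesenson} I. Pesenson, ``Sampling in Paley--Wiener spaces on combinatorial graphs,'' \emph{Trans. Amer. Math. Soc.}, vol. 360, no. 10, pp. 5603--5627, 2008.
\bibitem{chen} S. Chen, R. Varma, A. Sandryhaila, and J. Kova\v{c}evi\'c, ``Discrete signal processing on graphs: Sampling theory,'' \emph{IEEE Trans. Signal Process.}, vol. 63, no. 24, pp. 6510--6523, 2015.
\bibitem{puy} G. Puy, N. Tremblay, R. Gribonval, and P. Vandergheynst, ``Random sampling of bandlimited signals on graphs,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 44, no. 2, pp. 446--475, 2018.
\bibitem{wang} X. Wang, J. Chen, and Y. Gu, ``Local measurement and reconstruction for noisy graph signals,'' arXiv:1504.01456, 2015.
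\bibitem{valsesia} D. Valsesia, G. Fracastoro, and E. Magli, ``Sampling of graph signals via randomized local aggregations,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol. 5, no. 2, pp. 348--359, 2019.
\bibitem{sxc} L. Shen, J. Xian, and C. Cheng, ``Random sampling of bandlimited graph signals from local measurements,'' arXiv:2310.11692, 2023.
\bibitem{tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, no. 4, pp. 389--434, 2012.
\bibitem{lieb} E. H. Lieb, ``Convex trace functions and the Wigner--Yanase--Dyson conjecture,'' \emph{Adv. Math.}, vol. 11, pp. 267--288, 1973.
\bibitem{aw} R. Ahlswede and A. Winter, ``Strong converse for identification via quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, no. 3, pp. 569--579, 2002.
\bibitem{oliveira} R. I. Oliveira, ``Sums of random Hermitian matrices and an inequality by Rudelson,'' \emph{Electron. Commun. Probab.}, vol. 15, pp. 203--212, 2010.
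\bibitem{mackey} L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, and J. A. Tropp, ``Matrix concentration inequalities via the method of exchangeable pairs,'' \emph{Ann. Probab.}, vol. 42, no. 3, pp. 906--945, 2014.
\bibitem{dls} F. J. Dyson, E. H. Lieb, and B. Simon, ``Phase transitions in quantum spin systems with isotropic and nonisotropic interactions,'' \emph{J. Stat. Phys.}, vol. 18, pp. 335--383, 1978.
\bibitem{nesterov} Y. Nesterov, ``Smoothing technique and its applications in semidefinite optimization,'' \emph{Math. Program.}, vol. 110, no. 2, pp. 245--259, 2007.
\bibitem{forrester} P. J. Forrester and C. J. Thompson, ``The Golden--Thompson inequality: Historical aspects and random matrix applications,'' \emph{J. Math. Phys.}, vol. 55, 023503, 2014.
\end{thebibliography}
\end{document}
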